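# Short Explanations for Decision Trees: The Price of Going Beyond Krom Theories

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how short an explanation for a decision tree can be found in polynomial time under a domain theory. Theories are built from a fixed finite set of relations over a finite domain, together with equalities and unit constraints, and trees branch on the values of variables. The answer depends on one parameter of the relations, their rank $r$. Over the Boolean domain, rank 1 means Krom. If $r$ is finite and an input of size $N$ has an abductive explanation of size $k$, we find one of size $O(k^r\log N)$. Under the Exponential Time Hypothesis, the exponent $r$ is optimal for every language of finite rank $r\ge2$, and no polynomial in $k$ and $\log N$ can be guaranteed for Horn theories. Unless P = NP, minimum-size contrastive explanations are computable in polynomial time exactly when $r=1$, their best approximation ratio is $\Theta(r)$ for finite $r$, and no constant ratio is achievable for infinite $r$.

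## 1 Introduction

**Motivations** Audemard *et al.* [2023; 2024] studied explanations for a decision tree $f$ whose Boolean conditions are connected by a domain theory $\Sigma$. They showed that Krom theories (conjunctions of binary clauses) preserve every tractable case in their study, whereas Horn theories make minimum-size contrastive explanations NP-hard to compute. Minimum-size abductive explanations are NP-hard for all the families they consider.

This leaves two questions. How far does the tractability of Krom theories extend? And when a shortest explanation is hard to find, how much does the theory affect the size that can be guaranteed?

A single ternary clause shows what changes beyond Krom. Suppose that nobody can be at once a full-time employee ($E$), a student ($S$) and a carer ($C$). A tree accepts a rental application exactly when $E$ holds. Dana is a student and a carer, and is rejected. The pair $\{S,C\}$ explains the rejection, although neither member does alone. To be accepted, Dana must change $E$ and choose one of $S$ and $C$ to give up. We show that the largest possible size of such a jointly acting group controls the difficulty of finding short explanations.

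**Contributions** We consider every finite constraint language over every finite domain. Its *rank* is the least arity of a near-unanimity polymorphism, minus two. Table 1 summarizes the results.

| Polynomial-time guarantee | $r=1$ | $2\le r<\infty$ | $r=\infty$ |
|---|---|---|---|
| Abductive size achieved | $O(k\log N)$ | $O(k^r\log N)$ | |
| Abductive size excluded by ETH | | $k^{r-\varepsilon}(\log N)^C$ | $k^{2-\varepsilon}(\log N)^C$; for Horn, $(k\log N)^C$ |
| Contrastive ratio achieved | $1$ | $r$ | |
| Contrastive ratio that is NP-hard | | some ratio above 1; $\frac r2-1+\frac1{2r}-\varepsilon$ if $r\ge4$ | every constant |
| Contrastive ratio that is NP-hard under UGC | | $\frac r2-\varepsilon$ if $r\ge3$; $r-\varepsilon$ if Boolean | every constant |

Table 1: Short explanations for a language of rank $r$. Here $k$ is the minimum size of an abductive explanation, $N$ is the input size, and $\varepsilon,C>0$ are arbitrary constants.

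The main result is the lower bound $k^{r-\varepsilon}$, which matches our algorithm for each language of finite rank $r\ge2$. For instance, negative clauses of width $w\ge3$ have optimal exponent $w-1$. Its proof combines an algebraic lemma, which extracts a clause-like relation from the language, with a gap theorem for covering by lists of partial assignments.

## 2 Preliminaries

**Classification** Variables range over a fixed finite set $D$ with $|D|\ge2$. An *instance* assigns a value to every variable. Each internal node of a *decision tree* tests a variable and has one child per value. No variable is tested twice on a path, and leaves are labelled 0 or 1. We identify a leaf with the partial assignment $\gamma$ leading to it.

The case $D=\{0,1\}$ is the setting of [Audemard *et al.*, 2023]. As in that paper, a threshold condition is represented by a variable of its own, and the theory may mention variables that the tree does not test.

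**Constraint languages** A *language* $\Gamma$ is a fixed finite set of relations over $D$. A *$\Gamma$-theory* is a conjunction of constraints $R(x_{i_1},\dots,x_{i_s})$ with $R\in\Gamma$, equalities $x_i=x_j$, and unit constraints $x_i=d$.

A relation is *definable* if it is a projection of the set of models of a $\Gamma$-theory. Definable relations are closed under intersection, projection and fixing a coordinate. To *impose* a definable relation on some variables is to add its defining theory, with fresh *auxiliary* variables for the coordinates projected away.

An operation $g:D^\nu\to D$ is a *polymorphism* if $g(d,\dots,d)=d$ for all $d$ and every relation of $\Gamma$ is closed under coordinatewise application of $g$. All definable relations are then closed under $g$. It is a *near-unanimity* (NU) operation if $\nu\ge3$ and it returns $d$ whenever at least $\nu-1$ arguments equal $d$.

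**Definition 1.** *The* rank *of $\Gamma$ is the least $r\ge1$ such that $\Gamma$ has an NU polymorphism of arity $r+2$. It is $\infty$ if there is none.*

A Boolean language has rank 1 exactly when its relations are expressible by Krom formulae [Schaefer, 1978]. Two-variable linear inequalities over a finite range of integers also have rank 1, since the median preserves them.

We use two classical facts [Baker and Pixley, 1975; Jeavons *et al.*, 1998].

- **(F1)** For $s\ge3$, $\Gamma$ has an NU polymorphism of arity $s$ if and only if every definable relation $R$ contains each tuple whose projections on at most $s-1$ coordinates all belong to the corresponding projections of $R$.
- **(F2)** If the rank is finite, one can decide in polynomial time whether a $\Gamma$-theory has a model, and find one if so.

**Complexity assumptions** The Exponential Time Hypothesis (ETH) implies that satisfiability of 3-CNF formulae with $n$ clauses cannot be decided in time $2^{o(n)}$ [Impagliazzo *et al.*, 2001]. UGC denotes the Unique Games Conjecture.

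## 3 Explanations

The input consists of a decision tree $f$, a $\Gamma$-theory $\Sigma$, and a model $\boldsymbol x$ of $\Sigma$. Since $\boldsymbol x$ is given, we identify its characteristics with variables.

**Definition 2.** *An* abductive explanation *is a set $t$ of variables such that every model of $\Sigma$ agreeing with $\boldsymbol x$ on $t$ has class $f(\boldsymbol x)$.*

**Definition 3.** *A* contrastive explanation *is the set of variables on which $\boldsymbol x$ differs from some model $\boldsymbol y$ of $\Sigma$ with $f(\boldsymbol y)\ne f(\boldsymbol x)$.*

The closest earlier results are the following.

- On abductive explanations:
  - Finding a minimum-size one is NP-hard even without a theory [Barceló *et al.*, 2020]. A subset-minimal one can be found in polynomial time when clausal entailment is tractable [Audemard *et al.*, 2023].
  - Our lower bound starts from the reduction of Dinur and Manurangsi [2018], who label pseudorandom sets of clauses by partial assignments and compare labels along walks. They show under ETH that binary constraint problems on $\kappa$ variables are hard to approximate within $\kappa^{1-o(1)}$. The usual random choice from lists turns this into a covering gap of $\kappa$ versus $\kappa^{3/2-o(1)}$. We analyse lists directly and obtain $O(\kappa)$ versus $\kappa^{p-\varepsilon}$ for every arity $p\ge2$.
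  - For the related directed Steiner network problem, the gap corresponding to $p=2$ is known under a strong planted clique hypothesis [Manurangsi *et al.*, 2021].
- On contrastive explanations:
  - Under a Krom theory, each leaf yields at most one subset-minimal explanation [Audemard *et al.*, 2023]. Proposition 1 extends this result.
  - Behrisch *et al.* [2019] classify related Boolean nearest-solution problems.
  - Unless P = NP, an NU polymorphism is necessary for constant-factor approximation of minimum-cost constraint satisfaction [DeHaan *et al.*, 2025], following work of Dalmau *et al.* [2018]. Proposition 5(4) is an analogue. Hardness does not transfer directly, because our costs are distances from a *model*. For example, minimum-cost satisfaction of Krom formulae includes vertex cover, while the explanation problem is tractable.

## 4 The Impact of the Rank

**Algorithms for finite rank** Call a leaf $\gamma$ *adverse* if its class differs from $f(\boldsymbol x)$ and $\Sigma\wedge\gamma$ has a model. A *conflict* for $\gamma$ is a set of variables on which no model of $\Sigma\wedge\gamma$ agrees entirely with $\boldsymbol x$.

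**Lemma 1.** *If $\Gamma$ has finite rank $r$, every subset-minimal conflict has at most $r$ elements.*

*Proof.* Suppose that a minimal conflict $K$ contains distinct variables $v_1,\dots,v_{r+1}$. For each $j$, choose a model $\boldsymbol y^j$ of $\Sigma\wedge\gamma$ agreeing with $\boldsymbol x$ on $K\setminus\{v_j\}$. Apply an NU polymorphism to obtain
$$\boldsymbol y=g(\boldsymbol y^1,\dots,\boldsymbol y^{r+1},\boldsymbol x).$$
This is a model of $\Sigma$. It satisfies $\gamma$, because the first $r+1$ arguments do. On each variable of $K$, at most one argument differs from $\boldsymbol x$. Thus $\boldsymbol y$ agrees with $\boldsymbol x$ on $K$, a contradiction. □

If there is no adverse leaf, the empty set is an abductive explanation and there is no contrastive explanation. Otherwise we have:

**Proposition 1.** *Let $\Gamma$ have finite rank $r$, let $m\ge1$ be the number of adverse leaves, and let $k$ be the minimum size of an abductive explanation. One can compute in polynomial time:*

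1. *an abductive explanation of size at most $rk^r(1+\ln m)$;*
2. *a contrastive explanation at most $r$ times larger than a minimum-size one;*
3. *all subset-minimal contrastive explanations, if $r=1$.*

*Proof.* By (F2), we can list the adverse leaves and all their conflicts of size at most $r$. By Lemma 1, these include all minimal conflicts.

(1) A set is an abductive explanation exactly when it contains a conflict for every adverse leaf. Consider the set cover problem in which a nonempty set of at most $r$ variables covers the leaves for which it is a conflict. The subsets of an optimal explanation provide a cover with at most $k^r$ members. The greedy algorithm finds a cover with at most $k^r(1+\ln m)$ members [Chvátal, 1979]. Return their union.

(2) A set $H$ meets every minimal conflict of $\gamma$ exactly when its complement is not a conflict, that is, when some model of $\Sigma\wedge\gamma$ differs from $\boldsymbol x$ only within $H$. The union of a maximal disjoint family of minimal conflicts is such a set, and is at most $r$ times larger than any other. Find a corresponding model by (F2), and keep the best result over all adverse leaves.

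(3) The minimal conflicts of $\gamma$ are singletons. Every model of $\Sigma\wedge\gamma$ changes all these variables, and some model changes no others. This gives one set per adverse leaf. Return the subset-minimal sets among them. □

**Relations available beyond rank 1** Write $a[i\leftarrow d]$ for the tuple $a$ with coordinate $i$ replaced by $d$.

**Definition 4.** *An $s$*-corner *is a triple $(R,a,b)$, where $R\subseteq D^s$ is definable, $a\notin R$, and $a[i\leftarrow b_i]\in R$ for every $i$. It is an $s$*-cube *if $R$ contains every tuple of $\prod_i\{a_i,b_i\}$ other than $a$.*

Fixing coordinate $i$ to $a_i$ turns a corner into a smaller corner, and a cube into a smaller cube.

For $s\ge3$, an $s$-corner exists exactly when the rank is at least $s-1$. Indeed, an NU polymorphism of arity at most $s$, applied to distinct tuples $a[i\leftarrow b_i]$, would produce $a$. Conversely, if there is no such polymorphism, (F1) gives a definable relation and an excluded tuple that no set of at most $s-1$ coordinates excludes. Projecting on a minimal set of coordinates that excludes it gives a corner of arity at least $s$.

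Two Boolean examples will be useful.

- Negative clauses of width at most $w$, where $w\ge3$, have rank $w-1$. A clause of width $w$ is a $w$-cube, and the $(w+1)$-ary operation returning 0 exactly when at least two arguments are 0 is an NU polymorphism.
- The pure Horn clause $\overline u\vee\overline v\vee w$ has infinite rank. Chaining copies defines pure Horn clauses of every width, so it has cubes of every arity.

Our reductions need cubes. The next lemma is closely related to Zhuk's [2017] structure theorems for key relations. We give a direct proof.

**Lemma 2.** *A language of finite rank $r\ge2$ has an $(r+1)$-cube.*

*Proof.* Put $s=r+1$. Let $\langle u,v\rangle$ be the smallest definable subset of $D$ containing $u$ and $v$. Choose an $s$-corner $(R,a,b)$ minimizing $\sum_i|B_i|$, where $B_i=\langle a_i,b_i\rangle$. Replace $R$ by $R\cap\prod_iB_i$, and put $F_i=\{d:a[i\leftarrow d]\in R\}$. We first show that
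$$u\in B_i\setminus F_i\ \text{ and }\ d\in F_i\quad\Longrightarrow\quad\langle u,d\rangle=B_i.\tag{1}$$

For $j\ne i$, the set $\{w:\exists v\ a[i\leftarrow w][j\leftarrow v]\in R\}$ is definable. It contains $a_i$ and $b_i$, hence also $u$. Let $b'_j\in B_j$ be a corresponding value of $v$. With $a'=a[i\leftarrow u]$ and $b'_i=d$, the triple $(R,a',b')$ is a corner, and $\langle a'_j,b'_j\rangle\subseteq B_j$ for all $j$. Minimality gives (1).

Next we prove the following claim by induction on $|I|$.

*For $I\subset[s]$ and $j\notin I$, there is $z_j$ such that $R$ contains every tuple with value $z_j$ at $j$, arbitrary values of $B_i$ at the coordinates $i\in I$, and the values of $a$ elsewhere.*

For $I=\varnothing$, take $b_j$. To pass from $I$ to $I\cup\{l\}$, with $j\notin I\cup\{l\}$, take the values $z_l,z_j$ provided for $I$. Let $E$ consist of the pairs $(u,v)$ such that $R$ contains every tuple with $(u,v)$ at $(l,j)$, arbitrary values of $B_i$ on $I$, and the values of $a$ elsewhere. The relation $E$ is definable and contains $(z_l,a_j)$ and $(a_l,z_j)$.

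Let $g$ be an NU polymorphism of arity $\nu$. With exponents denoting repeated arguments, put
$$u_h=g(z_l^{\,h},a_l^{\,\nu-h}),\qquad v_h=g(a_j^{\,h},z_j^{\,\nu-h})\qquad(0\le h\le\nu).$$
Then $(u_h,v_h)\in E$.

We also have $(u_h,v_{h+1})\in E$ for $h<\nu$. Since $s\ge3$, changing a third coordinate of $a$ gives a tuple $w\in R$ with $(w_l,w_j)=(a_l,a_j)$. Fix any values on $I$. Apply $g$ to $h$ copies of the corresponding tuple with $(z_l,a_j)$, then $w$, then $\nu-h-1$ copies of the tuple with $(a_l,z_j)$. The result has $(u_h,v_{h+1})$ at $(l,j)$, and near-unanimity preserves the other coordinates.

Now $u_0=a_l\notin F_l$ and $u_\nu=z_l\in F_l$. Choose $h$ with $u_h\notin F_l$ and $u_{h+1}\in F_l$. The definable set $\{u:(u,v_{h+1})\in E\}$ contains both values, so it equals $B_l$ by (1). Thus $v_{h+1}$ proves the claim for $I\cup\{l\}$ and $j$.

Taking $I=[s]\setminus\{j\}$ for each $j$ gives a cube $(R,a,z)$. □

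**Lower bounds for abductive explanations** We first prove a lemma about graphs with coloured vertices. Two distinct vertices are *$(L,\sigma)$-linked* if, for every set $X$ of at most $\sigma$ colours, they are joined by a walk of length at most $L$ whose interior uses no colour of $X$.

**Lemma 3.** *Let $\ell,\sigma\ge1$ and $h\ge2$ be integers. Suppose that a nonempty coloured graph has fewer than $h^\ell$ vertices, and that every vertex has neighbours of at least $(\ell+8)h^2\sigma^2$ distinct colours. Then it has $\sigma$ vertices of distinct colours that are pairwise $(4\ell,\sigma)$-linked.*

*Proof.* Put $Q=8h^2\sigma^2$. Call two vertices *separated* if they are not $(2\ell,\sigma)$-linked. We first find a set $Z$ of $Q$ vertices of distinct colours, no $h$ of which are pairwise separated.

Suppose that there is no such set. We show by induction on $j\le\ell$ that, for every vertex $z$ and every set $X$ of at most $(\ell-j)h^2\sigma$ colours, the walks of length $j$ from $z$ that avoid $X$ after their starting point have at least $h^j$ distinct ends.

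This is clear for $j=0$. For $j\ge1$, the vertex $z$ has $Q$ neighbours with distinct colours outside $X$. Among them are pairwise separated vertices $u_1,\dots,u_h$. For each pair, add to $X$ a set of at most $\sigma$ colours witnessing its separation. The resulting set $X'$ has at most $(\ell-j+1)h^2\sigma$ colours.

By induction, the walks of length $j-1$ from each $u_i$ that avoid $X'$ after their starting point have at least $h^{j-1}$ ends. These $h$ sets of ends are disjoint. For $j=1$ they are distinct singletons. For $j>1$, a common end would join a separated pair by a walk of length at most $2\ell$ whose interior avoids $X'$. This completes the induction. The case $j=\ell$ contradicts the size of the graph, so $Z$ exists.

Form a graph $H$ on $Z$ by joining the $(2\ell,\sigma)$-linked pairs. By Turán's theorem, its average degree is at least $Q/h-1\ge Q/(2h)$.

We now use dependent random choice (see [Fox and Sudakov, 2011]). Pick two vertices of $H$ uniformly and independently, and let $A$ be their common neighbourhood. By convexity,
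$$\mathbb E|A|\ge Q/(4h^2)=2\sigma^2.$$
A pair with at most $\sigma$ common neighbours lies in $A$ with probability at most $(\sigma/Q)^2$. The expected number of such pairs in $A$ is therefore at most $\sigma^2/2$. For some choice of $A$, deleting one vertex from each such pair leaves at least $\sigma$ vertices.

Any two remaining vertices have more than $\sigma$ common neighbours in $H$, all of different colours. Given a set $X$ of at most $\sigma$ colours, choose a common neighbour whose colour is outside $X$. Concatenating two walks through it gives a walk of length at most $4\ell$ whose interior avoids $X$. □

We apply this lemma to the following covering problem.

**Definition 5.** *A $p$*-system *has $p$ disjoint groups of $\kappa$ colours each. Each colour has a set of propositional atoms and a list of truth assignments to them, called its* labels. *Labels of different colours are regarded as distinct. Two labels are* consistent *if they agree on their common atoms.*

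*A* demand *consists of one colour from each group. A* witness *for it consists of pairwise consistent labels, one for each of its colours. A* cover *is a set of labels containing a witness for every demand.*

If a cover exists, there is one of size at most $p\kappa^p$. We show that it is hard to improve substantially on this bound, even when one label per colour suffices.

**Proposition 2.** *Fix $p\ge2$ and $0<\varepsilon<1$. From a 3-CNF formula $\varphi$ with $n$ clauses, $n$ sufficiently large, one can construct in time $2^{O(n/\log n)}$ a $p$-system with $\kappa=2^{\lceil\log n\rceil^2}$ such that:*

- *if $\varphi$ is satisfiable, there is a cover of size $p\kappa$;*
- *if $\varphi$ is unsatisfiable, there is no cover of size at most $\kappa^{p-\varepsilon}$.*

*Proof.* Dinur's [2007] PCP theorem gives constants $\eta\in(0,1)$ and $c_0$ and a polynomial-time computable 3-CNF formula $\psi$ with at most $n(\log n)^{c_0}$ clauses. If $\varphi$ is satisfiable, so is $\psi$. Otherwise, every assignment falsifies at least a fraction $2\eta$ of its clauses. By repeating the formula, we may assume that it has at least $n$ clauses.

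*Parameters.* Put $\ell=\lceil4p^2/\varepsilon\rceil+1$ and $L=4\ell$. Let $\alpha$ be the largest integer power of 2 not exceeding $(\log n)^{-c_0-1}$. Set
$$\omega=\Big\lceil\frac8{\alpha\eta}\Big\rceil,\quad \zeta=\frac{\eta}{2\omega^2},\quad \tau=\Big\lceil\frac4{\zeta\alpha^L}\Big\rceil,\quad \sigma=\tau L,\quad \lambda=\lceil\log_2(p\kappa)\rceil.$$
Let $q$ be the least power of 2 with $q\ge4\sigma^2\lambda/\zeta$. Then $\omega\le\tau\le\sigma\le q=(\log n)^{O(1)}$, and $\alpha q$ is an integer.

*Construction.* Let $U$ be the set of pairs $(\xi,P)$, where $\xi\in\mathbb F_q$ and $P$ is a polynomial over $\mathbb F_q$ of degree less than $2L$. For large $n$, we have $|U|=q^{2L+1}\le n$. Add fewer than $|U|$ repeated clauses to $\psi$ so that its number $\mu$ of clauses is a multiple of $|U|$. In the unsatisfiable case, every assignment still falsifies at least $\eta\mu$ clauses. Split the clauses into equal blocks indexed by $U$.

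Fix $F\subseteq\mathbb F_q$ of size $\alpha q$. Give each colour $c$ a distinct polynomial $\Phi_c$ of degree less than $\lambda$. Let $S_c$ be the union of the blocks $(\xi,P)$ with $P(\Phi_c(\xi))\in F$. Then $|S_c|=\alpha\mu\le2n/\log n$.

The labels of $c$ are the assignments to the atoms of $S_c$ that satisfy all its clauses. All labels and witnesses can be listed in time $2^{O(n/\log n)}$. If $\psi$ has a model, its restrictions form a cover of size $p\kappa$.

*A covering estimate.* Let $Y_1,\dots,Y_j$, with $j\le\tau$, be disjoint nonempty sets of at most $i\le L$ colours each. We claim that the fraction of clauses outside $\bigcup_{e=1}^j\bigcap_{c\in Y_e}S_c$ is at most
$$\frac\zeta4+\frac1{j\alpha^i}.\tag{2}$$
At most $\sigma$ colours are involved. Their values $\Phi_c(\xi)$ are distinct for all but a fraction $\sigma^2\lambda/q\le\zeta/4$ of the choices of $\xi$. Fix $\xi$ for which they are distinct. The values of a random $P$ at distinct points are uniform and $2L$-wise independent. Hence the $j$ events that the block lies in $\bigcap_{c\in Y_e}S_c$ are pairwise independent, each with probability at least $\alpha^i$. By Chebyshev's inequality, the probability that none occurs is at most $1/(j\alpha^i)$. This proves (2).

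*From a small cover to linked labels.* Suppose that $T$ is a cover with $|T|\le\kappa^{p-\varepsilon}$. Choose one witness in $T$ for each of the $\kappa^p$ demands. While some label lies in fewer than $\kappa^\varepsilon$ remaining chosen witnesses, delete it and those witnesses. Fewer than $\kappa^p$ witnesses are deleted, so some labels remain.

Join two remaining labels when they are consistent. Each label belongs to witnesses for at least $\kappa^\varepsilon$ different demands. It therefore has neighbours of at least $\kappa^{\varepsilon/(p-1)}\ge\Delta$ colours, where $\Delta=\kappa^{\varepsilon/p}$.

Put $h=\lceil\Delta^{1/4}\rceil$. Then $h^\ell>\kappa^p$, and $(\ell+8)h^2\sigma^2\le\Delta$ for large $n$. Lemma 3 provides $\omega$ labels of distinct colours that are pairwise $(L,\sigma)$-linked.

*From linked labels to an assignment.* For two of these labels $u,u'$, let $W(u,u')$ be the set of clauses containing an atom to which they give opposite values. We show that $|W(u,u')|\le\zeta\mu$.

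If they are consistent, the set is empty. Otherwise, every walk between them has a nonempty interior. Since $\sigma=\tau L$, we can successively choose $\tau$ walks of length at most $L$ with disjoint sets $Y_1,\dots,Y_\tau$ of interior colours. If a clause belongs to $\bigcap_{c\in Y_e}S_c$, every interior label of walk $e$ assigns all its atoms. Consistency along the walk then prevents $u$ and $u'$ from disagreeing on any of them. Thus (2) gives $|W(u,u')|\le(\zeta/4+\zeta/4)\mu$.

Give each atom the value assigned by one of the $\omega$ labels, or an arbitrary value if none assigns it. This assignment satisfies every clause that belongs to one of their sets $S_c$ and to no set $W(u,u')$. Applying (2) to singletons, the fraction of falsified clauses is at most
$$\frac\zeta4+\frac1{\omega\alpha}+\binom\omega2\zeta\le\frac\eta8+\frac\eta8+\frac\eta4<\eta.$$
Hence $\varphi$ is satisfiable. □

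**Proposition 3.** *Let $p\ge2$. Suppose that $\Gamma$ has a $(p+1)$-cube, or that $p=2$ and $\Gamma$ has a 3-corner. Under ETH, for all $\varepsilon,C>0$, no polynomial-time algorithm always returns an abductive explanation of size at most $k^{p-\varepsilon}(\log N)^C$.*

*Proof.* Let $(R,a,b)$ be the cube or corner, with coordinates $0,\dots,p$. Consider a $p$-system in which every demand has a witness. We introduce the following variables:

- for each label $u$ in group $i$, a variable $y_u$, with value $a_i$ in $\boldsymbol x$;
- for each witness $w$, a *switch* $s_w$, with value $b_0$;
- for each demand, an unconstrained *selector*, with an arbitrary value.

For every witness $w=(u_1,\dots,u_p)$, impose $R(s_w,y_{u_1},\dots,y_{u_p})$. Since $a[0\leftarrow b_0]\in R$, we can extend $\boldsymbol x$ to the auxiliary variables to obtain a model.

The tree scans the selectors in a fixed order. At the first selector that differs from $\boldsymbol x$, it tests the switches of all witnesses for that demand, and returns 0 if they all equal $a_0$. In every other case it returns 1. Its size is linear in the number of demands and witnesses, and $f(\boldsymbol x)=1$.

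If $T$ is a cover, then $\{y_u:u\in T\}$ is an abductive explanation. Indeed, a model of class 0 agreeing with $\boldsymbol x$ on this set would give some imposed relation the forbidden tuple $a$.

Conversely, let $t$ be an abductive explanation. Build a set $T$ of at most $p|t|$ labels as follows. For $y_u\in t$, include $u$. For a switch or auxiliary variable in $t$, include the labels of its witness. For a selector in $t$, include the labels of one witness for its demand.

Suppose that $T$ contains no witness for some demand $e$. We modify $\boldsymbol x$ into a model of class 0. First change the selector of $e$.

- *With a cube*, set $y_u=b_i$ for every label $u\notin T$ in group $i$, and set the switches of $e$ to $a_0$. Every imposed relation receives a tuple of $\prod_i\{a_i,b_i\}$ other than $a$.
- *With a 3-corner*, group the labels of the two colours of $e$ by their restrictions to the common atoms. The witnesses for $e$ form vertex-disjoint complete bipartite graphs. In each graph, choose a side that misses $T$, and change its variables from $a_i$ to $b_i$. Every witness for $e$ now has exactly one changed label, and every other witness has at most one. Set a switch to $a_0$ exactly when its witness has a changed label. Every imposed relation receives a tuple $a[i\leftarrow b_i]$.

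In both cases, witnesses contained in $T$ are untouched, and we keep their auxiliary values. For the other witnesses, choose auxiliary values satisfying the defining theory. The resulting model has class 0 and agrees with $\boldsymbol x$ on $t$, a contradiction. Thus $T$ is a cover.

Now suppose that the algorithm exists, with $\varepsilon<1$ without loss of generality. Apply Proposition 2 with $\varepsilon/2$. If some demand has no witness, $\varphi$ is unsatisfiable. Otherwise, build the input above, of size $N\le2^{O(n/\log n)}$, and let $t$ be the explanation returned.

If $\varphi$ is satisfiable, then $k\le p\kappa$. Since $\kappa$ grows faster than every polynomial in $n$, for large $n$ we get
$$p|t|\le p(p\kappa)^{p-\varepsilon}n^C\le\kappa^{p-\varepsilon/2}.$$
If $\varphi$ is unsatisfiable, then $p|t|>\kappa^{p-\varepsilon/2}$. We have decided satisfiability in time $2^{o(n)}$, contradicting ETH. □

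The main result follows.

**Proposition 4.** *Assume ETH, and let $\varepsilon,C>0$. No polynomial-time algorithm guarantees an abductive explanation of size at most:*

1. *$k^{r-\varepsilon}(\log N)^C$, for any language of finite rank $r\ge2$;*
2. *$k^{2-\varepsilon}(\log N)^C$, for any language of infinite rank;*
3. *$(k\log N)^C$, for pure Horn theories with three literals per clause.*

*Proof.* Apply Proposition 3. For (1), use Lemma 2 and $p=r$. For (2), use a 3-corner. For (3), take an integer $p>C+1$ and define a pure Horn clause of width $p+1$ by chaining ternary ones. The reduction adds no other constraints. □

**Lower bounds for contrastive explanations** Corners and cubes also encode hitting set problems. We use the following known results, for arbitrary $\varepsilon>0$.

- Vertex cover in cubic graphs is NP-hard to approximate within some constant above 1 [Alimonti and Kann, 2000].
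- Hitting set in $r$-uniform $r$-partite hypergraphs, with the partition given, is NP-hard to approximate within $r/2-1+1/(2r)-\varepsilon$ for $r\ge4$ [Sachdeva and Saket, 2011]. Under UGC, the bound is $r/2-\varepsilon$ for $r\ge3$ [Guruswami and Saket, 2010].
- Under UGC, the bound for general $r$-uniform hypergraphs is $r-\varepsilon$ [Khot and Regev, 2008].
- A *Label Cover* instance is a bipartite graph with a map $\pi_{vw}:\Lambda\to\Lambda$ on each edge $(v,w)$. A labelling satisfies the edge if this map sends the label of $v$ to that of $w$. For every $\delta>0$, there is a fixed alphabet $\Lambda$ for which it is NP-hard to distinguish satisfiable instances from those where every labelling satisfies at most a fraction $\delta$ of the edges [Arora *et al.*, 1998; Raz, 1998].

**Proposition 5.** *Let $\Gamma$ have rank $r\ge2$, and let $\varepsilon>0$. Approximating a minimum-size contrastive explanation is NP-hard within:*

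1. *some constant above 1, if $r$ is finite;*
2. *$r/2-1+1/(2r)-\varepsilon$, if $4\le r<\infty$, and under UGC $r/2-\varepsilon$, if $3\le r<\infty$;*
3. *$r-\varepsilon$ under UGC, if $r$ is finite and $D=\{0,1\}$;*
4. *every constant, if $r=\infty$.*

*In (2) and (3), this holds even when the tree is a stump.*

*Proof.* All four reductions use the same construction. Start with a hypergraph with at least one edge and polynomially bounded positive integer weights $\mathrm{wt}(v)$. Give each vertex a pair $(a_v,b_v)$. Associate with each edge a corner from a fixed finite list. One coordinate of the corner, numbered 0, is distinguished, and the others match the pairs of the vertices of the edge.

Create one variable per vertex and one switch per corner in the list. For each edge, impose its relation on the corresponding switch and its vertices. In $\boldsymbol x$, each vertex has value $a_v$, each switch has the value $b_0$ of its corner, and the auxiliary variables complete a model. The tree returns 0 exactly when every switch has its value $a_0$.

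Let $A$ be the number of switches and auxiliary variables, and put $M=\lceil A/\delta\rceil$ for a small constant $\delta>0$. Using equalities, tie each vertex variable $v$ to $M\,\mathrm{wt}(v)-1$ fresh copies.

A model of class 0 changes a vertex in every edge. Hence a contrastive explanation of size $z$ yields a hitting set of weight at most $z/M$.

Conversely, let $H$ be a hitting set. Set its vertices and their copies to $b_v$, and set the switches to $a_0$. This extends to a model if all the corners are cubes, or if $H$ meets each edge exactly once. The resulting explanation has size at most $M\,\mathrm{wt}(H)+A\le(1+\delta)M\,\mathrm{wt}(H)$. With cubes, the construction therefore preserves approximation ratios up to the factor $1+\delta$.

(1) Lemma 2 gives a 3-cube. Subdivide every edge of a cubic graph twice. This increases the minimum vertex cover by the original number of edges, which is at most three times the original optimum, so a constant hardness gap remains. Colour the original vertices 1 and the two new vertices of each edge 2 and 3. Give vertices of colour $i$ the pair at coordinate $i$ of the cube. For each edge, distinguish the coordinate of the missing colour.

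(2) Use an $(r+1)$-cube, and give the vertices of part $i$ the pair at coordinate $i$.

(3) A Boolean $(r+1)$-cube is a clause of width $r+1\ge3$. If it had literals of both signs, fixing coordinates would give $\overline u\vee\overline v\vee w$ or its dual, and the rank would be infinite. Thus all coordinates have the same pair, and the construction applies to every $r$-uniform hypergraph.

(4) Corners exist in all arities. By the pigeonhole principle and by fixing surplus coordinates, there is a single pair $(a,b)$ such that every arity has a corner with this pair at all coordinates.

We adapt the set cover gadget of Lund and Yannakakis [1994]. Given a Label Cover instance with edge set $E$ and no isolated vertices, create a vertex $(v,i)$ of weight $\deg(v)$ for each $v$ and $i\in\Lambda$. For each $(v,w)\in E$ and each $J\subseteq\Lambda$, create the hyperedge
$$\{(w,j):j\in J\}\cup\{(v,i):\pi_{vw}(i)\notin J\}.$$
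Hyperedges have at most $2|\Lambda|$ vertices, so finitely many corners suffice. A satisfying labelling meets each hyperedge exactly once and has weight $2|E|$.

Conversely, consider a hitting set of weight at most $2\rho|E|$, and let $\Lambda_v$ be the set of labels it selects at $v$. Taking $J=\Lambda\setminus\Lambda_w$ shows that each edge $(v,w)$ is satisfied by some pair in $\Lambda_v\times\Lambda_w$. At least half the edges have $|\Lambda_v|+|\Lambda_w|\le4\rho$. Choosing labels uniformly from these sets therefore satisfies an expected fraction at least $1/(8\rho^2)$ of the edges. For any constant $\rho$, Label Cover with soundness below this value gives the required gap. □

## 5 Conclusion

The good behaviour of Krom theories extends to every finite-domain language with a ternary NU polymorphism, and stops there. For every other language, minimum-size contrastive explanations are NP-hard to compute, and under ETH no algorithm can guarantee abductive explanations of size $k^{2-\varepsilon}(\log N)^C$ in polynomial time. For each language of finite rank, the rank is the optimal exponent for abductive explanations under ETH. It also determines the best contrastive approximation ratio up to an absolute constant factor, unless P = NP.

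Two questions remain open here. For some languages of infinite rank, such as parity constraints, we exclude only abductive exponents below 2, whereas for Horn theories we exclude all exponents. For non-Boolean languages of finite rank, we do not determine the exact contrastive ratio. Our lower bounds also let constraints share variables freely, so theories with restricted overlap may admit better algorithms.
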